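\documentclass[reprint,onecolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\sn}{\textit{Norm}}
\newcommand{\ac}{\textit{Action}}

\begin{document}

\title{A short proof of the stability condition $1<b/c<2$ for four of the leading eight norms\\ under private assessment with rare assessment errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reputations allow strangers to cooperate, but privately held reputations can drift apart through errors. Fujimoto and Ohtsuki found that four of the ``leading eight'' social norms, L1, L3, L4, and L7, nevertheless sustain almost full cooperation. In their infinite-population model without action errors, and to leading order in the assessment error rate, these norms resist both unconditional cooperators and unconditional defectors exactly when the benefit-to-cost ratio satisfies $1<b/c<2$. Their derivation guesses the form of the equilibrium distribution of reputations and then determines it by case analysis and iteration. Here we prove the condition without finding the distribution. A variance bound shows that bad opinions are rare, and averaging one rational function then gives their frequency. The argument treats the four norms together and applies to every equilibrium of the model. The distribution found by Fujimoto and Ohtsuki follows as a consequence.
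\end{abstract}

\maketitle

\section{Introduction}
People often help others whom they will never meet again. Indirect reciprocity accounts for such help through reputation: observers judge a donor by a social norm, and their judgment decides how the donor is treated later~\cite{nowak1998,nowak2005}. When everyone shares the same judgments, eight norms, the ``leading eight'' L1--L8, keep cooperation stable~\cite{ohtsuki2004,ohtsuki2006,sigmund2010}. When judgments are private, one observer's mistake can lead to a defection that the others consider unjustified, and disagreement can spread~\cite{uchida2013,hilbe2018}.

Fujimoto and Ohtsuki approached this problem through the distribution of ``goodness'', the fraction of the population that thinks well of an individual. They first treated norms that ignore the donor's previous reputation, such as L3~\cite{fujimoto2022,fujimoto2023}, and then all of the leading eight~\cite{source}. The analytical result of the last study concerns L1, L3, L4, and L7, which it calls Type-1 norms. In an infinite population without action errors, and in the limit of rare assessment errors, these norms resist unconditional cooperators (ALLC) and unconditional defectors (ALLD) if and only if $1<b/c<2$, where $b$ and $c$ are the benefit and cost of cooperation.

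The difficult part of this result is to show that the average goodness is $1-2e$ to first order in the assessment error rate $e$. The equation for the average does not determine it, because that equation involves the second moment. Ref.~\cite{source} therefore assumes that the whole distribution is a finite sum of point masses near $0$ and $1$, expands the update in four cases, and iterates until the first-order terms repeat. Murase and Hilbe~\cite{murase2024} later gave a short derivation of the stability condition for L3 from the first two moments, but they take these moments from the distribution computed by Fujimoto and Ohtsuki. We know of no earlier derivation that avoids the distribution.

This study computes the average directly, in the same model and the same limit. The proof has two steps, a variance bound and an identity for one rational function, both given in Section~\ref{sec:mean}. It makes no assumption on the shape of the equilibrium. Section~\ref{sec:invasion} deduces the stability condition, and the Appendix recovers the distribution itself.

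\section{A model}
We use the model of Ref.~\cite{source} without action errors. Each individual privately regards everyone, including itself, as good (G) or bad (B). In each round, a random donor meets a random recipient. The donor either cooperates (C), paying $c>0$ to give the recipient $b>0$, or defects (D), which leaves both payoffs unchanged. Its choice is $\ac(X,Y)$, where $X$ is its opinion of the recipient and $Y$ is its opinion of itself.

Everyone, including the donor, sees the action $A$ and gives the donor the new reputation $\sn(A,X,Y)$. Here $X$ and $Y$ are that observer's own opinions of the recipient and the donor. Each such judgment is independently reversed with probability $e\in(0,1/2)$, which is denoted by $e_2$ in Ref.~\cite{source}.

Table~\ref{tab} lists the Type-1 norms. They differ only when $X=Y=\rB$, and we record the differences by three indicators $\alpha,\beta,\gamma\in\{0,1\}$.

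\begin{table}[h]
\centering
\caption{The Type-1 norms and their action rules. We set $\alpha=1$ if $\sn(\rC,\rB,\rB)=\rB$, $\beta=1$ if $\sn(\rD,\rB,\rB)=\rB$, and $\gamma=1$ if $\ac(\rB,\rB)=\rC$.}
\label{tab}
\begin{tabular}{c|cccc|cccc|cccc|ccc}
\hline
 & \multicolumn{4}{c|}{$\sn(\rC,X,Y)$} & \multicolumn{4}{c|}{$\sn(\rD,X,Y)$} & \multicolumn{4}{c|}{$\ac(X,Y)$} & & & \\
$XY$ & GG & GB & BG & BB & GG & GB & BG & BB & GG & GB & BG & BB & $\alpha$ & $\beta$ & $\gamma$\\
\hline
L1 & G & G & G & G & B & B & G & B & C & C & D & C & 0 & 1 & 1\\
L3 & G & G & G & G & B & B & G & G & C & C & D & D & 0 & 0 & 0\\
L4 & G & G & G & B & B & B & G & G & C & C & D & D & 1 & 0 & 0\\
L7 & G & G & G & B & B & B & G & B & C & C & D & D & 1 & 1 & 0\\
\hline
\end{tabular}
\end{table}

\section{Analysis of reputation structure}
\subsection{Mathematical framework}
Suppose that everyone uses the same Type-1 norm. The state of an individual consists of its self-reputation and its ``badness'', which is one minus its goodness. The infinite-population update of Ref.~\cite{source} is as follows. The states of the recipient and the donor are drawn independently from the population. Let $x$ and $y$ be their respective badnesses. The donor regards the recipient as bad with probability $x$, whatever its own state. An observer's opinions of the two are taken to be independent, so a fraction $xy$ of the observers regard both as bad.

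Put $\lambda:=1-2e$. If a fraction $z$ of the observers intend to assign B, then a fraction $e+\lambda z$ actually do so. Let $I=1$ if the donor defects and $I=0$ otherwise. By Table~\ref{tab}, the donor's new badness is
\begin{equation}\label{update}
q=\begin{cases}
e+\lambda\alpha xy & (I=0),\\
e+\lambda(1-x+\beta xy) & (I=1).
\end{cases}
\end{equation}

An \emph{equilibrium} is a distribution of states that is also the distribution of the donor's updated state. This is Eq.~(4) of Ref.~\cite{source} for an infinite population. Equilibria exist by the Schauder--Tychonoff theorem, since the update is a weakly continuous self-map of the compact convex set of probability measures on $[0,1]\times\{\mathrm{G},\rB\}$.

At an equilibrium, $x$, $y$, and $q$ have the same distribution, $x$ and $y$ are independent, and
\begin{equation}\label{defect}
\Prob(I=1\mid x,y)=\kappa x,\qquad \kappa:=1-\gamma e.
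\end{equation}
For L3, L4, and L7, Eq.~\eqref{defect} is immediate from the action rule. An L1 donor defects exactly when it regards the recipient as bad and itself as good. Its norm always approves of its own action, so its self-reputation is bad exactly when its last self-assessment was reversed. This has probability $e$, independently of its badness, which gives Eq.~\eqref{defect} for L1.

\subsection{Average badness}\label{sec:mean}
Fix any equilibrium, and let $m$ and $v$ be the mean and variance of badness. We prove that
\begin{equation}\label{mean}
m=2e+O(e^2).
\end{equation}
Throughout the paper, the constants in $O(\cdot)$ are absolute. In particular, they do not depend on the choice of equilibrium.

{\bf Step 1. Bad opinions are rare}: Eq.~\eqref{update} gives $e\le q\le e+\lambda\{I(1-x)+xy\}$. We have $\E[xy]=m^2$ and $\E[I(1-x)]\le\E[x(1-x)]=m-m^2-v$. Taking expectations therefore yields $e\le m\le e+\lambda(m-v)$, and so $\lambda v\le e(1-2m)\le e\lambda$. Hence
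\begin{equation}\label{var}
m\le 1/2,\qquad v\le e.
\end{equation}
Since $\kappa=1$ whenever $\alpha=1$, the first line of Eq.~\eqref{update} gives $\E[(1-I)q]\le e+\E[(1-x)xy]\le e+m/4$. Using this, $\E[I]\le m\le 1/2$, and the Cauchy--Schwarz inequality, we get
\begin{equation}
\frac m4-e\;\le\; m-\E[(1-I)q]-m\E[I]\;=\;\E[I(q-m)]\;\le\;\sqrt{mv}\;\le\;\sqrt{me}.
\end{equation}
As $e\le\sqrt{me}$, it follows that $m/4\le2\sqrt{me}$, that is, $m\le 64e$.

{\bf Step 2. One function determines the average}: Define
\begin{equation}
F(t):=\frac{2t-t^2}{1-t+t^2}.
\end{equation}
This function is smooth on $[0,1]$, hence bounded and Lipschitz, and $F(e)=2e+O(e^2)$. Since $F(1-t)=(1-t^2)/(1-t+t^2)$, it satisfies
\begin{equation}\label{identity}
F(t)-tF(1-t)=t.
\end{equation}
Let $\tilde q:=e$ if $I=0$ and $\tilde q:=1-x$ if $I=1$. Eq.~\eqref{update} gives $|q-\tilde q|\le eI+xy$, so $\E|q-\tilde q|\le em+m^2=O(e^2)$ by Step~1. Because $x$ and $q$ have the same distribution,
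\begin{equation}\label{average}
\begin{aligned}
\E[F(x)]&=\E[F(\tilde q)]+O(e^2)\\
&=(1-\kappa m)F(e)+\kappa\E[xF(1-x)]+O(e^2)\\
&=2e+\E[xF(1-x)]+O(e^2).
\end{aligned}
\end{equation}
The last line uses $1-\kappa\le e$ and $\E[x]=m=O(e)$. By Eq.~\eqref{identity}, $\E[F(x)]-\E[xF(1-x)]=m$. This proves Eq.~\eqref{mean}.

\section{Invasion analysis}\label{sec:invasion}
\subsection{Reputations of mutants}
The remaining calculation is the payoff comparison of Ref.~\cite{source}. Rare mutants meet only wild-types and do not affect the wild-type equilibrium. A mutant's badness in the eyes of wild-types is updated by Eq.~\eqref{update}, with $I=0$ for ALLC and $I=1$ for ALLD. Now $y$ is drawn from the mutants' own equilibrium distribution, independently of $x$. Their average badnesses $m_\rC$ and $m_\rD$ thus satisfy
\begin{equation}
m_\rC=e+\lambda\alpha m\,m_\rC,\qquad 1-m_\rD=e+\lambda m(1-\beta m_\rD).
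\end{equation}
By Eq.~\eqref{mean}, both right-hand sides are $O(e)$. Substituting $m_\rC=O(e)$ and $m_\rD=1-O(e)$ back into them gives
\begin{equation}\label{mutants}
m_\rC=e+O(e^2),\qquad m_\rD=1-(3-2\beta)e+O(e^2).
\end{equation}

\subsection{Evolutionary stability against ALLC and ALLD}
An individual's payoff is $b$ times the probability of receiving cooperation, minus $c$ times the probability of giving it. By Eq.~\eqref{defect}, the payoffs of wild-types, ALLC, and ALLD are
\begin{equation}\label{payoffs}
u=(b-c)(1-\kappa m),\qquad u_\rC=b(1-\kappa m_\rC)-c,\qquad u_\rD=b(1-\kappa m_\rD).
\end{equation}
Wild-types \emph{resist} a mutant if their payoff is strictly larger than the mutant's.

{\bf Theorem} (the stability condition of Ref.~\cite{source}): {\it Consider L1, L3, L4, or L7 in the infinite-population model without action errors. For all sufficiently small $e$ and at every equilibrium,
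\begin{equation}\label{expansions}
u=(b-c)\{1-2e+O(e^2)\},\quad
u_\rC=b\{1-e+O(e^2)\}-c,\quad
u_\rD=b\{(3-2\beta+\gamma)e+O(e^2)\}.
\end{equation}
Wild-types resist ALLD if and only if $b/c>r_-$, and they resist ALLC if and only if $b/c<r_+$, where $r_-=1+O(e)$ and $r_+=2+O(e)$. In the limit $e\to0$, the condition for stability against both mutants therefore becomes
\begin{equation}
1<b/c<2.
\end{equation}}

{\bf Proof}: Inserting Eqs.~\eqref{mean} and \eqref{mutants} into Eq.~\eqref{payoffs} gives Eq.~\eqref{expansions}. They also show that $m_\rC<m<m_\rD$ for small $e$. By Eq.~\eqref{payoffs}, the inequalities $u>u_\rD$ and $u>u_\rC$ are then equivalent to
\begin{equation}
\frac bc>r_-:=\frac{1-\kappa m}{\kappa(m_\rD-m)}=1+O(e)
\qquad\text{and}\qquad
\frac bc<r_+:=\frac{m}{m-m_\rC}=2+O(e),
\end{equation}
respectively. \hfill$\square$

As in Ref.~\cite{source}, the limiting condition is a leading-order one. We have $u-u_\rD\to b-c$ and $(u-u_\rC)/e\to 2c-b$, and both limits are positive exactly when $1<b/c<2$. At $b=2c$, wild-types and ALLC tie to first order in $e$.

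\section{Conclusion and discussion}
We have obtained the stability condition of the Type-1 norms without computing their reputation distribution. The assumed form of the solution, the four cases, and the iteration in Ref.~\cite{source} are replaced by the two steps of Section~\ref{sec:mean}. The earlier calculation exhibits one distribution that solves the equilibrium equation to first order. The present proof controls all exact solutions, so it also rules out an additional equilibrium with little cooperation when $e$ is small.

The function $F$ has a simple meaning. Start with a recipient of badness $t$, let each defecting donor become the next recipient, and stop at the first cooperation. If we ignore further errors and the terms $xy$, the badness alternates between $t$ and $1-t$ along this chain. The expected number of defections is then
\begin{equation}
t+t(1-t)+t^2(1-t)+t^2(1-t)^2+\cdots=F(t).
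\end{equation}
Thus $F'(0)=2$ says that a mistaken bad opinion leads to two defections, the mistaken one and its punishment. An ALLC player pays the cost $c$ on both occasions. In return it escapes one punishment, worth $b$. The two effects balance at $b=2c$.

Several ingredients come from earlier work. The chain just described is the error-free version of the sequence of classes found for L3 in Ref.~\cite{fujimoto2022}. Relations between the first two moments, like the one behind Eq.~\eqref{var}, appear in Refs.~\cite{uchida2013,murase2024} for norms that ignore the donor's reputation. Eq.~\eqref{identity} is a Poisson equation for the stopped chain, and averaging such a test function against a stationary distribution is a standard device in probability~\cite{barbour1988,glynn2008}. Our contribution is the bound of Step~1 and the observation that one explicit function then settles all four norms.

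The proof has the same scope as the analytical result of Ref.~\cite{source}. It takes the infinite-population equation as the model and considers only ALLC and ALLD as mutants. It does not address the numerical findings of that study for L2, L5, L6, and L8, or those with action errors. Under these other four norms, cooperation passes disagreement about the recipient on to the donor at first order, so the approximation $\tilde q$ fails. A comparably short analysis of L2 and L5 would be of interest.

\begin{thebibliography}{99}
\bibitem{nowak1998} M. A. Nowak and K. Sigmund, Evolution of indirect reciprocity by image scoring, Nature {\bf 393}, 573 (1998).
\bibitem{nowak2005} M. A. Nowak and K. Sigmund, Evolution of indirect reciprocity, Nature {\bf 437}, 1291 (2005).
\bibitem{ohtsuki2004} H. Ohtsuki and Y. Iwasa, How should we define goodness?---Reputation dynamics in indirect reciprocity, J. Theor. Biol. {\bf 231}, 107 (2004).
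\bibitem{ohtsuki2006} H. Ohtsuki and Y. Iwasa, The leading eight: Social norms that can maintain cooperation by indirect reciprocity, J. Theor. Biol. {\bf 239}, 435 (2006).
\bibitem{sigmund2010} K. Sigmund, {\it The Calculus of Selfishness} (Princeton University Press, 2010).
\bibitem{uchida2013} S. Uchida and T. Sasaki, Effect of assessment error and private information on stern-judging in indirect reciprocity, Chaos Solitons Fractals {\bf 56}, 175 (2013).
\bibitem{hilbe2018} C. Hilbe, L. Schmid, J. Tkadlec, K. Chatterjee, and M. A. Nowak, Indirect reciprocity with private, noisy, and incomplete information, Proc. Natl. Acad. Sci. USA {\bf 115}, 12241 (2018).
\bibitem{fujimoto2022} Y. Fujimoto and H. Ohtsuki, Reputation structure in indirect reciprocity under noisy and private assessment, arXiv:2203.12898 (2022).
\bibitem{fujimoto2023} Y. Fujimoto and H. Ohtsuki, Evolutionary stability of cooperation in indirect reciprocity under noisy and private assessment, arXiv:2302.03265 (2023).
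\bibitem{source} Y. Fujimoto and H. Ohtsuki, Evolutionary stability of cooperation by the leading eight norms in indirect reciprocity under noisy and private assessment, arXiv:2310.12581 (2023).
\bibitem{murase2024} Y. Murase and C. Hilbe, Indirect reciprocity under opinion synchronization, Proc. Natl. Acad. Sci. USA {\bf 121}, e2418364121 (2024); arXiv:2409.05551.
\bibitem{barbour1988} A. D. Barbour, Stein's method and Poisson process convergence, J. Appl. Probab. {\bf 25A}, 175 (1988).
\bibitem{glynn2008} P. W. Glynn and A. Zeevi, Bounding stationary expectations of Markov processes, in {\it Markov Processes and Related Topics: A Festschrift for Thomas G. Kurtz}, IMS Collections {\bf 4}, 195 (2008).
\end{thebibliography}

\appendix
\section{Equilibrium distribution}
The theorem does not depend on this appendix. We show that Eq.~\eqref{mean} also yields the distribution of goodness found in Ref.~\cite{source}, which in our notation is
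\begin{equation}\label{peaks}
(1-3e)\,\delta_{1-e}+e\,\delta_{2e}+e\,\delta_{1-(3+\beta)e}+e\,\delta_{1-(1+\alpha)e},
\end{equation}
where $\delta_p$ is the unit mass at $p$. The precise statement is the following. For small $e$ and at every equilibrium, there are four disjoint events whose probabilities are within $O(e^2)$ of the four masses in Eq.~\eqref{peaks}. On each event, the goodness $1-q$ is within $O(e^2)$ of the corresponding position.

{\bf Typical individuals}: By Eq.~\eqref{update}, $\E[(1-I)(q-e)]\le m^2$. Markov's inequality gives $\Prob(q>2e)\le m+m^2/e=O(e)$. A cooperation with $x,y\le2e$ produces a badness in $M:=[e,e+4e^2]$. Hence $\Prob(q\notin M)\le m+2\Prob(q>2e)=O(e)$.

{\bf The three small peaks}: Let $J$ be the set of values taken by the second line of Eq.~\eqref{update} for $x,y\in M$. All its points are $1-2e+O(e^2)$, so $J$ is disjoint from $M$. Eq.~\eqref{update} gives the following values of $q$ on three disjoint events:
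\begin{equation}
\begin{aligned}
S_1&:=\{x\in M,\ y\in M,\ I=1\}, &\qquad q&=1-2e+O(e^2),\\
S_2&:=\{x\in J,\ y\in M,\ I=1\}, & q&=(3+\beta)e+O(e^2),\\
S_3&:=\{x\in M,\ y\in J,\ I=0\}, & q&=(1+\alpha)e+O(e^2).
\end{aligned}
\end{equation}
By Eq.~\eqref{defect}, $\Prob(q\in J)\ge\Prob(S_1)=e+O(e^2)$. Conversely, $q\ge e$ implies $m-e\ge(1-O(e))\Prob(q\in J)$. With Eq.~\eqref{mean}, these bounds give $\Prob(q\in J)=e+O(e^2)$. It follows from Eq.~\eqref{defect} that $S_2$ and $S_3$ also have probability $e+O(e^2)$.

{\bf The main peak}: Each of the following events has probability $O(e^2)$.
\begin{itemize}
\item[(i)] A defection outside $S_1\cup S_2$. Indeed, $\Prob(I=1)=\kappa m=2e+O(e^2)$.
\item[(ii)] Neither $x$ nor $y$ lies in $M$. This follows from independence.
\item[(iii)] A cooperation with $x\in J$. Indeed, $\Prob(x\in J)=O(e)$, and $1-\kappa x=O(e)$ on $J$.
\item[(iv)] Either $x$ or $y$ lies outside $J\cup[e,5e]$. Indeed, unless (i) or (ii) occurs, a defection gives $q\in J$ or $q\le4e+O(e^2)$, and a cooperation gives $q\le 2e+4e^2$. Thus $q$ lies outside this set with probability $O(e^2)$, and so do $x$ and $y$.
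\end{itemize}
Let $S_0$ be the event that none of $S_1,S_2,S_3$ and none of (i)--(iv) occurs. Its probability is $1-3e+O(e^2)$. On $S_0$ the donor cooperates, and $x\le5e$ by (iii) and (iv). If $y$ were in $J$, then (ii) would force $x\in M$ and hence $S_3$. So $y\le5e$ as well, and Eq.~\eqref{update} gives $q=e+O(e^2)$. The events $S_0,S_1,S_2,S_3$ are therefore as required.

\end{document}
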